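\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\R}{\mathbb R}
\newcommand{\uu}[1]{\mathbb{U}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\geop}[1]{\mathbb{G}_+\left[{#1}\right]}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A lower bound on revenue in markets with many privately
  informed parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider a seller who brokers a deal among $n$ agents, each of
  whom can refuse to take part. The agents' valuations for finitely
  many outcomes are integrable and independent across agents, and may
  be multidimensional and negative. We show that the optimal revenue
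  of a Bayesian incentive compatible, interim individually rational
  mechanism is at least $(1-o(1))e^{1-n}$ times the monopoly revenue
  from a single buyer whose valuation is the total surplus, as
  $n\to\infty$, and that the factor $e^{1-n}$ cannot be improved. In
  particular, revenue is at least $(1-o(1))e^{-n}$ times the
  probability that the surplus is positive, times its conditional
  geometric expectation. We show also that in $k$-sided matching
  markets these bounds hold per deal, with $k$ in place of $n$ and a
  further loss of a factor $2k$, however many agents there are.
\end{abstract}

\section{Introduction}
Consider a seller who can make money only by bringing several parties
to an agreement. She may be a broker standing between the owner of an
object and its buyer, a developer who has to buy out a number of
landowners, or a firm that builds a costly project for a group of
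users. Each party privately knows what the possible agreements are
worth to it, and each can walk away. We ask how much revenue the
seller is sure to earn, given only the distribution of the surplus
that an agreement can create.

With one buyer and one object the optimal mechanism is a posted price
(Myerson~\cite{myerson}). The revenue can then be an arbitrarily small
fraction of the expected valuation, but Tamuz~\cite{tamuz} shows that
it is always at least $1/e$ times the {\em geometric expectation}
$\geo{V}=\exp(\E{\log V})$ of the valuation $V$. Sivan, Syrgkanis and
Tamuz~\cite{sst} extend this to an auction of one object among many
buyers. Kleinberg and Yuan~\cite{ky} allow arbitrary feasibility
constraints, and show that revenue is an $\Omega(1/\sqrt n)$ fraction
of the expected surplus for a restricted class of distributions. In
all of these results valuations are nonnegative numbers.

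The problem changes when some parties have to be compensated, or when
the seller has costs. Efficient trade between two parties generally
requires a subsidy (Myerson and Satterthwaite~\cite{ms}), and with
many parties a project that is almost surely worthwhile may almost
never be carried out (Mailath and Postlewaite~\cite{mp}). Much is now
known about the {\em surplus} that can be realized without a
subsidy. Deng, Mao, Sivan and Wang~\cite{dmsw} show that in bilateral
trade it is a constant fraction of the efficient surplus, and Liu,
Qin, Ren and Wang~\cite{lqrw} show that the best constant is
$1/2$. This has been extended to matching markets~\cite{blwz,lqw} and,
by Bergemann, Cai, Wang, Wu and Xu~\cite{bcwwx}, to multidimensional
two-sided markets. These results do not bound revenue, which is not
comparable to expected surplus even with one agent. Work on brokers
has studied how to approximate their optimal profit~\cite{cll}, and
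the surplus that they generate~\cite{hhps}. We know of no earlier
lower bound on a broker's revenue in terms of the distribution of the
surplus that holds for all independent priors.

We prove such a bound for every quasilinear problem with independent,
integrable private valuations over finitely many outcomes. Suppose
that the $n$ agents were merged into a single buyer, to whom the
seller posts a price for the right to choose the outcome. We show that
from the separate agents she can earn at least a $1/C_n$ fraction of
what she would earn from this buyer, where $C_1=1$, $C_2=2\pi$ and
$C_n=(1+o(1))e^{n-1}$. No constant smaller than $e^{n-1}$ works, even
for a single project with exponential valuations. In terms of the
geometric expectation of the surplus, each privately informed party
therefore costs the seller asymptotically a factor of $e$, the same
factor that the single buyer costs her in~\cite{tamuz}.

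In matching markets, the loss depends on the number of parties to a
deal and not on the size of the market. In a $k$-sided market, revenue
is at least the expected number of efficient deals, times the
geometric expectation of the surplus of a typical one, divided by
$2ekC_k$. The same theorems limit how far private information can
reduce trade: there is always a budget balanced mechanism that reaches
an agreement with at least $1/C_n$ times the probability that a
beneficial one exists. Here too the rate $e^{1-n}$ is optimal. Finally,
in combinatorial auctions, where buyers can be excluded one at a time,
we show that the bound of~\cite{tamuz} holds buyer by buyer, with the
constant $1/e$ itself.

Our proof starts from linear programming duality, in the form given by
Cai, Devanur and Weinberg~\cite{cdw}. As in~\cite{bcwwx}, we use the
dual solution to define Markov chains, run them for correlated random
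times, and replace one side of the market at a time; Lemmas~\ref{lem:dual}
and~\ref{lem:thin} are versions of these known steps. Applied directly
to revenue, this method loses a factor $\E{\exp(\xi_1+\dots+\xi_n)}$,
where the $\xi_i$ are standard exponentials. That factor is infinite
however they are coupled. Our main new step is the
identity~\eqref{eq:split}, which writes the surplus as an average of
terms, in each of which only one agent is responsible for the
divergence. That agent is handled by a maximal inequality. For the
others we use the complete mixability theorem of Wang and
Wang~\cite{ww}, which gives the base $e$.

\section{Definitions and results}
An {\em environment} consists of $n$ agents and a finite set $O$ of
outcomes, one of which is the status quo. The valuation of agent $i$
is a random vector $V_i\in\R^O$ that vanishes at the status quo. We
assume that $V_1,\dots,V_n$ are independent and integrable. The
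coordinates of each $V_i$ may have any sign and any joint
distribution. A known cost that the seller pays for each outcome can
be absorbed into $V_1$, in which case revenue is net of this cost.

A {\em mechanism} chooses a lottery over outcomes, and payments, as
functions of the reported valuations. When agent $i$ reports $t$ and
the others are truthful, let $q_i(t)\in\R^O$ be the distribution of
the outcome and let $p_i(t)$ be her expected payment. We always
require Bayesian incentive compatibility and interim individual
rationality:
\begin{align}
  \label{eq:ic}
  t\cdot q_i(t)-p_i(t)\ \geq\ \max\{0,\ t\cdot q_i(s)-p_i(s)\}
\end{align}
for all $s,t$ in a set that contains $V_i$ with probability one. The
revenue of the mechanism is $\sum_i\E{p_i(V_i)}$, and $\Rev$ is its
supremum over all mechanisms. The {\em surplus} is the nonnegative
random variable
\begin{align*}
  W=\max_{o\in O}\sum_i V_i(o).
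\end{align*}

For an integrable random variable $X\geq0$ let
\begin{align*}
  \uu{X}=\sup_{r>0}r\,\P{X>r},\qquad
  \geop{X}=\P{X>0}\cdot\exp\big(\E{\log X\mid X>0}\big),
\end{align*}
with $\geop{0}=0$. The first is the monopoly revenue from a buyer with
valuation $X$. The second equals $\geo{X}$ when $X$ is positive. The
bound of~\cite{tamuz}, applied conditionally on $X>0$, reads
\begin{align}
  \label{eq:tamuz}
  \uu{X}\geq\frac1e\,\geop{X}.
\end{align}
Indeed, the conditional distribution is stochastically dominated by
the equal revenue distribution $1-c/r$ with $c=\uu{X}/\P{X>0}$, whose
geometric expectation is $ec$.

Let $C_1=1$, $C_2=2\pi$, and
\begin{align*}
  C_n=\left(e^{(n-1)/3}+3(n-1)\right)^3\quad\text{for }n\geq3,
\end{align*}
so that $C_n/e^{n-1}\to1$. Our main theorem follows; $\gamma$ denotes
Euler's constant.

\begin{theorem}
  \label{thm:main}
  In every environment with $n$ agents,
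  \begin{align*}
    \Rev\ \geq\ \frac{\uu{W}}{C_n}\ \geq\ \frac{\geop{W}}{e\,C_n}.
  \end{align*}
  Conversely, for every $n$ and $\varepsilon>0$ there is an
  environment with $n$ agents, two outcomes and $\geop{W}>0$, in which
  $\Rev\leq(1+\varepsilon)e^{1-n}\,\uu{W}$ and
  $\Rev\leq(1+\varepsilon)e^{\gamma-n}\,\geop{W}$.
\end{theorem}

We prove it together with its counterpart for large markets. In a {\em
  $k$-sided market} the agents are divided into $k$ sides. There is a
finite set of {\em deals}, each having one party from each side;
different deals may have the same parties. The outcomes are the {\em
  matchings}, that is, the sets of deals no two of which share a
party, and the status quo is the empty matching. Agent $i$ has value
$V_i(d)$ if she is party to a deal $d$ of the matching, and zero if
she is unmatched. The surplus of $d$ is $W_d=\sum_{i\in d}V_i(d)$. Let
$N(r)$ be the expected size of the largest matching all of whose deals
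have surplus greater than $r$.

\begin{theorem}
  \label{thm:market}
  In every $k$-sided market, with any number of agents,
  \begin{align*}
    \Rev\ \geq\ \frac{r\,N(r)}{2k\,C_k}\qquad\text{for all }r>0.
  \end{align*}
  In particular, let $M$ be any matching that depends on the
  valuations and contains only deals of positive surplus, with
  $\E{|M|}>0$. Let $S$ be the surplus of a typical deal of $M$, so
  that $\P{S>r}=\E{\#\{d\in M:W_d>r\}}/\E{|M|}$. Then
  \begin{align*}
    \Rev\ \geq\ \frac{\E{|M|}\cdot\geo{S}}{2ek\,C_k}.
  \end{align*}
\end{theorem}

Every environment with $n$ agents is an $n$-sided market with one
agent on each side, whose deals are the outcomes other than the status
quo. In this market $N(r)=\P{W>r}$ for $r\geq0$. So the examples of
Theorem~\ref{thm:main} show that the first bound of
Theorem~\ref{thm:market} is tight up to a factor $(2+o(1))k$.

The proof uses five lemmas. The first allows us to work with finitely
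many valuations. Let $V_i^m$ be obtained from $V_i$ by rounding each
coordinate toward zero to a multiple of $2^{-m}$ and truncating it to
$[-m,m]$. Then $V_i^m\to V_i$ pointwise and in $L^1$, and a market
remains a market after rounding.

\begin{lemma}
  \label{lem:limit}
  For each $m$, take a mechanism for $V^m$ with nonnegative
  revenue. Along a subsequence, the revenues and the outcome
  distributions of these mechanisms converge to those of a mechanism
  for $V$.
\end{lemma}
\begin{proof}
  Let $u_i^m(z)=\max_t\,(z\cdot q_i^m(t)-p_i^m(t))$ for
  $z\in\R^O$. These functions are $1$-Lipschitz in the maximum
  norm. We have $u_i^m(V_i^m)\geq0$ by~\eqref{eq:ic}, and
  $\sum_i\E{u_i^m(V_i^m)}\leq\sum_i\E{\|V_i\|_\infty}$ because the
  revenue is nonnegative. So $u_i^m(0)$ is bounded. Pass to a
  subsequence along which $u_i^m\to u_i$ locally uniformly, and along
  which the chosen lotteries $x^m(V^m)$ converge weak* in $L^\infty$
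  to a lottery $x(V)$.

  By independence $q_i^m(V_i^m)=\E{x^m(V^m)\mid V_i}$, which converges
  weak* to $q_i(V_i)=\E{x(V)\mid V_i}$. Hence
  $p_i^m(V_i^m)=V_i^m\cdot q_i^m(V_i^m)-u_i^m(V_i^m)$ converges weakly
  in $L^1$ to $p_i(V_i):=V_i\cdot q_i(V_i)-u_i(V_i)$. For fixed $z$,
  the inequality $z\cdot q_i^m(V_i^m)-p_i^m(V_i^m)\leq u_i^m(z)$
  passes to the limit. Using a countable dense set of $z$ we see that,
  almost surely, $z\cdot q_i(V_i)-p_i(V_i)\leq u_i(z)$ for all
  $z$. Equality holds at $z=V_i$, and $u_i(V_i)\geq0$. This
  is~\eqref{eq:ic}.
\end{proof}

Suppose now that each $V_i$ has a finite support $T_i$, and write its
distribution as a row vector $f_i$. A {\em generator} is a matrix with
nonnegative off-diagonal entries and zero row sums.

\begin{lemma}
  \label{lem:dual}
  There are generators $L_i$ on $T_i$ such that $\mu_i=f_i(I-L_i)$ is
  nonnegative and
  \begin{align*}
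    \Rev=\E{\max_{o\in O}\sum_i\Phi_i(V_i)(o)},\qquad\text{where}\quad
    \Phi_i(t)=t-\sum_{s\in T_i}L_i(t,s)\,s .
  \end{align*}
\end{lemma}
\begin{proof}
  Revenue maximization is a feasible and bounded linear program. Take
  optimal multipliers: $\lambda_i(s,t)\geq0$ for the constraint that
  $s$ does not gain by reporting $t\neq s$, and $\mu_i(t)\geq0$ for
  the participation of $t$. Then $\Rev$ is the maximum of the
  Lagrangian over all allocation rules and payments. Payments are
  unconstrained, so the coefficient of $p_i(t)$ vanishes:
  \begin{align}
    \label{eq:flow}
    f_i(t)-\mu_i(t)=\sum_s\lambda_i(t,s)-\sum_s\lambda_i(s,t).
  \end{align}
  Let $L_i$ be the generator with $L_i(t,s)=\lambda_i(s,t)/f_i(t)$ for
  $s\neq t$. Then~\eqref{eq:flow} says that $f_i-\mu_i=f_iL_i$. The
  coefficient of $q_i(t)$ is
  \begin{align*}
    \Big(\mu_i(t)+\sum_s\lambda_i(t,s)\Big)t-\sum_s\lambda_i(s,t)\,s
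    =f_i(t)\,t-\sum_s\lambda_i(s,t)(s-t)=f_i(t)\Phi_i(t).
  \end{align*}
  Maximizing over the outcome at each profile gives the claim.
\end{proof}

We drop the index $i$ when a single agent is discussed. Let
$P_a=e^{aL}$, and let $H=(I-L)^{-1}=\int_0^\infty e^{-a}P_a\,da$. These
are stochastic matrices, and
\begin{align}
  \label{eq:facts}
  \sum_sH(t,s)\Phi(s)=t,\qquad \mu H=f,\qquad fP_a\leq e^af .
\end{align}
The first two facts restate the definitions of $\Phi$ and $\mu$. The
third holds because the derivative of $e^{-a}fP_a$ is
$-e^{-a}\mu P_a\leq0$.

We will twice use the following observation. Let $J$ be a nonnegative
matrix on $T$ whose row sums and column sums are both at most
$f$. Then there is a random triple $(V,V',c)$, with $c\in\{0,1\}$ and
with both $V$ and $V'$ distributed as $f$, such that
\begin{align}
  \label{eq:couple}
  \P{V=t,\ V'=s,\ c=1}=J(t,s).
\end{align}
Indeed, the leftover row and column masses have the same total, and
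can be coupled arbitrarily on the event $c=0$.

Consider now a $k$-sided market. A {\em weight} is a family $g=(g_d)$,
where $g_d$ is a nonnegative function of the valuations of the parties
to the deal $d$. Define
\begin{align*}
  \|g\|=\E{\max_M\sum_{d\in M}g_d},
\end{align*}
the maximum being over all matchings. This functional is monotone,
homogeneous and subadditive. We write $P^{(j)}_ag$ for the weight
obtained by applying, to each $g_d$, the matrix $P_a$ of its party
from side $j$, acting on that party's variable. We define $H^{(j)}g$
likewise.

\begin{lemma}
  \label{lem:thin}
  For every weight $g$, side $j$ and $a\geq0$, we have
  $\|P_a^{(j)}g\|\leq e^a\|g\|$.
\end{lemma}
\begin{proof}
  For each agent $i$ of side $j$, independently, construct
  $(V_i,V_i',c_i)$ as in~\eqref{eq:couple} with
  $J(t,s)=e^{-a}f(t)P_a(t,s)$. This is possible
  by~\eqref{eq:facts}. Let $V_i'=V_i$ for the other agents, so that
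  $V'$ is distributed as $V$. Choose a matching that maximizes the
  weight $P_a^{(j)}g$ at $V$, and keep the deals whose party from side
  $j$ has $c_i=1$. Given $V$, each chosen deal contributes
  $e^{-a}(P_a^{(j)}g)_d(V)$ to the expected $g$-weight at $V'$ of the
  deals kept. Hence $\|g\|\geq e^{-a}\|P_a^{(j)}g\|$.
\end{proof}

The operator $H^{(j)}$ obeys no such bound, because
$\int_0^\infty e^{-a}e^a\,da$ diverges. It obeys a weaker one. For one
agent this is a form of Hopf's maximal inequality~\cite{hopf}. For
many agents we also use random order contention resolution
(see~\cite{cvz,ls}).

\begin{lemma}
  \label{lem:weak}
  Let $\beta=1$ if every side has one agent, and $\beta=2k$
  otherwise. For every weight $g$, side $j$ and $r>0$,
  \begin{align*}
    r\,\big\|\one\{H^{(j)}g>r\}\big\|\leq\beta\,\|g\| .
  \end{align*}
\end{lemma}
\begin{proof}
  Condition throughout on the valuations outside side $j$. Each $g_d$
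  is then a function of a single valuation.

  Suppose first that every side has one agent, so that a matching has
  at most one deal. Let $z=\max_dg_d$, $u=Hz$ and $B=\{u>r\}$. Since
  $Hg_d\leq u$ for all $d$, it suffices to show that $r\P{B}\leq\E{z}$. Let
  $y=(u-r)^+$. On $B$ we have $Lu\leq Ly$, and off $B$ we have
  $Ly\geq0$. Also $\E{Ly}\leq\E{y}$, because $fL\leq f$. Therefore
  \begin{align*}
    \E{z}\geq\E{(u-Lu)\one_B}\geq\E{u\one_B}-\E{Ly}
    \geq\E{u\one_B}-\E{y}=r\,\P{B}.
  \end{align*}

  In the general case, let $M$ be a largest matching among the deals
  with $Hg_d>r$. Fix an agent $i$ of side $j$. For each deal $d$ of
  $i$ let $y_d(t)=\P{d\in M\mid V_i=t}$, and let $D$ be the diagonal
  matrix with entries $\sum_{d\ni i}y_d(t)\in[0,1]$. The matrix
  $I+D-L$ has nonpositive off-diagonal entries and positive row sums,
  so it has a nonnegative inverse $K$. Let $\rho=fDK\geq0$. Then
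  \begin{align*}
    f-\rho=f(I-L)K=\mu K\geq0,
  \end{align*}
  and so $\theta(t)=1-\rho(t)/f(t)$ lies in $[0,1]$. Let
  $\nu=(f-\rho)D$. From $\rho(I+D-L)=fD$ we get $\nu H=\rho$. In
  particular $\nu$ and $\rho$ have the same total mass
  $|\nu|=|\rho|$. Since $|\nu|=|fD|-|\rho D|\geq|fD|-|\rho|$, it
  follows that $|\nu|\geq|fD|/2$. That is,
  \begin{align}
    \label{eq:half}
    \sum_{d\ni i}\E{\theta y_d}\geq\frac12\sum_{d\ni i}\P{d\in M}.
  \end{align}
  Define
  \begin{align*}
    z_d(s)=\frac1{f(s)}\sum_tf(t)\,\theta(t)\,y_d(t)\,H(t,s).
  \end{align*}
  Then $\sum_{d\ni i}z_d=\rho/f\leq1$ and
  $\E{z_d}=\E{\theta y_d}\leq\P{d\in M}$. Moreover
  $\E{z_dg_d}=\E{\theta y_d\,Hg_d}\geq r\,\E{\theta y_d}$, because
  $Hg_d>r$ wherever $y_d>0$. Summing~\eqref{eq:half} over the agents
  of side $j$ gives
  \begin{align}
    \label{eq:frac}
    \sum_d\E{z_dg_d}\geq\frac r2\,\E{|M|}.
  \end{align}

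  Now let each agent $i$ of side $j$, independently, propose at most
  one of her deals, choosing $d$ with probability $z_d(V_i)$, at a
  uniformly random time in $[0,1]$. Accept a proposal if no earlier
  proposal shares a party with it. The accepted deals form a
  matching. Fix a deal $d$ of $i$, and for $i'\neq i$ on side $j$ let
  $b_{i'}\leq1$ be the probability that $i'$ proposes a deal sharing a
  party with $d$. Each of the other $k-1$ parties to $d$ belongs to at
  most one deal of $M$, and $\E{z_{d'}}\leq\P{d'\in M}$ for all
  $d'$. Hence $\sum_{i'}b_{i'}\leq k-1$. Given $V_i$, and given that
  $i$ proposes $d$, the proposal is accepted with probability
  \begin{align*}
    \int_0^1\prod_{i'}(1-b_{i'}x)\,dx\geq\int_0^1(1-x)^{k-1}dx=\frac1k ,
  \end{align*}
  where we used $1-bx\geq(1-x)^b$ for $b\in[0,1]$. By~\eqref{eq:frac},
  the expected $g$-weight of the accepted deals is at least
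  $r\,\E{|M|}/(2k)$.
\end{proof}

The last lemma chooses how long to run the chains. It relies on the
following theorem of Wang and Wang~\cite{ww}. If a distribution has a
monotone density on $[a,b]$, and its mean lies in
$[a+(b-a)/m,\ b-(b-a)/m]$, then there are $m$ random variables, each
with this distribution, whose sum is constant. The coupling below is a
variant of the one used there to minimize convex functions of a sum.

\begin{lemma}
  \label{lem:clocks}
  For every $k$ there are positive numbers $\alpha_1,\dots,\alpha_k$
  summing to one, and jointly distributed standard exponential random
  variables $\xi_1,\dots,\xi_k$, such that
  \begin{align*}
    \Big(\sum_j\sqrt{\alpha_j}\Big)^2\cdot
    \E{\exp\Big(\sum_j(1-\alpha_j)\xi_j\Big)}\leq C_k .
  \end{align*}
\end{lemma}
\begin{proof}
  For $k=1$ both factors equal one. For $k=2$ take
  $\alpha_1=\alpha_2=1/2$, $\xi_1=-\log U$ and $\xi_2=-\log(1-U)$,
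  with $U$ uniform on $[0,1]$. The first factor is $2$, and the second
  is $\int_0^1(u(1-u))^{-1/2}du=\pi$.

  Let $m=k-1\geq2$. We first couple $\xi_1,\dots,\xi_m$ so that, for
  all $\alpha\in(0,1)$,
  \begin{align}
    \label{eq:mix}
    \E{e^{(1-\alpha)(\xi_1+\dots+\xi_m)}}\leq e^m+\frac{2m}\alpha .
  \end{align}
  For $m=2$ the coupling above gives
  $\int_0^1(u(1-u))^{\alpha-1}du\leq4/\alpha$. For $m\geq3$ let
  \begin{align*}
    l=m-1,\qquad c=\frac1{e^l+l},\qquad a=\log(1+le^{-l}),\qquad b=a+l.
  \end{align*}
  A standard exponential is below $a$ with probability $lc$, and above
  $b$ with probability $c$. Conditioned on $[a,b]$ it has a decreasing
  density and mean $\bar x=a+1-l/(e^l-1)$. We have $\bar x\geq a+l/m$,
  since this is equivalent to $e^l\geq1+l(l+1)$, which holds for
  $l\geq2$. We have $\bar x\leq a+l/2\leq b-l/m$, since the density
  decreases. Also $\bar x\leq1$, since $a\leq le^{-l}$.

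  With probability $1-mc$, draw all $m$ variables from the
  distribution conditioned on $[a,b]$, with constant sum
  $m\bar x\leq m$. With probability $mc$, choose one index uniformly,
  draw its variable conditioned to be above $b$, and draw the other
  $l$ conditioned to be below $a$. Each variable is then a standard
  exponential. The first case contributes at most $e^m$
  to~\eqref{eq:mix}. As $la\leq l^2e^{-l}\leq4/e^2<\log2$, the second
  contributes at most $2m\int_b^\infty e^{-\alpha x}dx\leq2m/\alpha$.

  Let $\xi_k$ be independent of the others, so that
  $\E{e^{(1-\alpha_k)\xi_k}}=1/\alpha_k$. For $z>0$ take
  $\alpha_1=\dots=\alpha_m=(m+m^2/z^2)^{-1}$ and
  $\alpha_k=\alpha_1m^2/z^2$. These sum to one, and
  $(\sum_j\sqrt{\alpha_j})^2/\alpha_k=(1+z)^2$. By~\eqref{eq:mix}, the
  product in the lemma is at most
  \begin{align*}
    (1+z)^2\left(A^3+B^3/z^2\right),\qquad\text{where }
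    A^3=e^m+2m^2\text{ and }B^3=2m^3.
  \end{align*}
  At $z=B/A$ this equals $(A+B)^3$, and $A+B\leq e^{m/3}+3m$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:market}]
  We show that in every $k$-sided market
  \begin{align}
    \label{eq:goal}
    r\,N(r)\leq\beta\,C_k\,\Rev\qquad\text{for all }r>0,
  \end{align}
  with $\beta$ as in Lemma~\ref{lem:weak}. This gives the first lower
  bound of each theorem. The second follows from~\eqref{eq:tamuz},
  applied to $W$ or to $S$; in the latter case note that
  $\E{|M|}\,\P{S>r}\leq N(r)$. By Fatou's lemma, $N(r)$ is at most the
  lower limit of the same quantity for the rounded valuations. So by
  Lemma~\ref{lem:limit} we may assume finite supports.

  Each $\Phi_i(t)$ is a linear combination of valuations of $i$, so it
  too assigns a value to each of her deals, and zero to being
  unmatched. Let $\varphi_{d,j}=\Phi_i(V_i)(d)$, where $i$ is the
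  party to $d$ from side $j$, and let
  $\varphi_d=\sum_j\varphi_{d,j}$. Subsets of matchings are matchings,
  so Lemma~\ref{lem:dual} and~\eqref{eq:facts} give
  \begin{align*}
    \Rev=\|\varphi^+\|,\qquad W_d=\sum_jH^{(j)}\varphi_{d,j}.
  \end{align*}

  Take $\alpha_j$ and $\xi_j$ from Lemma~\ref{lem:clocks}, let
  $\tau_j=(1-\alpha_j)\xi_j$, and define the averaging operator
  \begin{align*}
    \mathcal A=\E{P^{(1)}_{\tau_1}\cdots P^{(k)}_{\tau_k}},
  \end{align*}
  where the expectation is over the times. However these are
  correlated, $\mathcal A$ acts on a function of the side $j$ variable
  alone as $Q_j=\E{P_{\tau_j}}=(I-(1-\alpha_j)L)^{-1}$. Since
  $I-(1-\alpha_j)L=\alpha_jI+(1-\alpha_j)(I-L)$, we have
  \begin{align*}
    H=\alpha_jHQ_j+(1-\alpha_j)Q_j .
  \end{align*}
  Now $H^{(j)}\mathcal A\varphi_d=HQ_j\varphi_{d,j}+\sum_{l\neq
    j}Q_l\varphi_{d,l}$. Multiplying by $\alpha_j$ and summing over
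  $j$ yields
  \begin{align}
    \label{eq:split}
    W_d=\sum_j\alpha_j\,H^{(j)}\mathcal A\varphi_d .
  \end{align}

  Let $g=\mathcal A\varphi^+$. All the operators are positive, so
  $W_d\leq\sum_j\alpha_jH^{(j)}g_d$. By subadditivity and
  Lemma~\ref{lem:thin}, applied to one side after another,
  \begin{align*}
    \|g\|\leq\E{e^{\tau_1+\dots+\tau_k}}\cdot\Rev .
  \end{align*}
  Let $\sigma=\sum_j\sqrt{\alpha_j}$ and
  $r_j=r/(\sigma\sqrt{\alpha_j})$, so that $\sum_j\alpha_jr_j=r$. If
  $W_d>r$, then $H^{(j)}g_d>r_j$ for some $j$. Hence, by
  Lemmas~\ref{lem:weak} and~\ref{lem:clocks},
  \begin{align*}
    N(r)\leq\sum_j\big\|\one\{H^{(j)}g>r_j\}\big\|
    \leq\beta\,\|g\|\sum_j\frac1{r_j}
    =\frac{\beta\sigma^2\|g\|}{r}\leq\frac{\beta\,C_k\,\Rev}{r}.
  \end{align*}
  This is~\eqref{eq:goal}.

  It remains to prove the converse in Theorem~\ref{thm:main}. Let
  there be a single project, worth $\eta_i-\ell/n$ to agent $i$, where
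  the $\eta_i$ are independent standard exponentials. Let
  $T=\sum_i\eta_i-\ell$, so that $W=T^+$. Suppose that a mechanism
  carries out the project with probability $x(V)$. As
  in~\cite{myerson}, the interim utility of agent $i$ is a nonnegative
  convex function of $\eta_i$ whose derivative is $\E{x\mid\eta_i}$. So
  its expectation is at least $\E{x}$, and
  \begin{align}
    \label{eq:example}
    \text{revenue}\ \leq\ \E{x\cdot(T-n)}.
  \end{align}
  Given $T>0$, the density of $T$ is proportional to
  $(1+y/\ell)^{n-1}e^{-y}$. Let $\ell\to\infty$. By dominated
  convergence, for each fixed $b\geq0$,
  \begin{align}
    \label{eq:overshoot}
    \frac{\E{(T-b)^+}}{\P{W>0}}\to e^{-b},\qquad
    \frac{\P{W>1}}{\P{W>0}}\to e^{-1},\qquad
    \frac{\geop{W}}{\P{W>0}}\to e^{-\gamma}.
  \end{align}
  Since $\Rev\leq\E{(T-n)^+}$ and $\uu{W}\geq\P{W>1}$, both claims
  follow.
\end{proof}

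We turn to a seller who wants to make deals rather than money. Call a
mechanism {\em budget balanced} if the payments sum to zero at every
profile of reports.

\begin{theorem}
  \label{thm:volume}
  In every environment with $n\geq2$ agents there is a budget balanced
  mechanism that leaves the status quo with probability at least
  $\P{W>0}/C_n$. Here $C_n$ cannot be replaced by any number smaller
  than $e^{n-1}$. In every $k$-sided market with $k\geq2$ there is a
  budget balanced mechanism that makes at least $N(0)/(2kC_k)$ deals
  in expectation.
\end{theorem}
\begin{proof}
  It suffices to find a mechanism with nonnegative revenue, by a
  standard argument~\cite{bn}. Refund the revenue to agent $1$ as a
  lump sum, and then charge each agent $i$ the amount
  $p_i(V_i)-p_{i+1}(V_{i+1})+\E{p_{i+1}(V_{i+1})}$, with indices taken
  cyclically. These charges sum to zero, and agent $i$'s interim
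  payment is still $p_i$.

  By Lemma~\ref{lem:limit} and Fatou's lemma we may assume finite
  supports. Write $\Lambda$ for the expected number of deals made by a
  mechanism, and $R$ for its revenue. By linear programming duality,
  \begin{align*}
    \max\{\Lambda:R\geq0\}=\inf_{r>0}\ \frac1r\max\,(r\Lambda+R),
  \end{align*}
  where both maxima are over mechanisms. Form a new market by adding
  $r$ to the value of each deal to its party from the first
  side. Mechanisms for the two markets correspond, by changing that
  party's payment by $r$ whenever she is matched. So
  $\max(r\Lambda+R)$ is the optimal revenue of the new market. A deal
  has surplus above $r$ there exactly when $W_d>0$, and
  so~\eqref{eq:goal} gives $\max(r\Lambda+R)\geq rN(0)/(\beta
  C_k)$. This proves both lower bounds.

  In the example above, if $R\geq0$ then~\eqref{eq:example} gives
  $\Lambda\leq\Lambda+R\leq\E{(T-n+1)^+}$. By~\eqref{eq:overshoot}
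  this is $(e^{1-n}+o(1))\,\P{W>0}$ as $\ell\to\infty$.
\end{proof}

Note that Theorem~\ref{thm:volume} counts the deals that are made. It
does not assert that each of them has positive surplus.

Our last result concerns buyers who do not need each other's
consent. An {\em auction} is an environment in which an outcome gives
each agent a bundle, and in which replacing any bundle by the empty
one gives another outcome. An agent's value depends only on her own
bundle, is nonnegative, and is zero for the empty bundle. Complements
and arbitrary downward closed supply constraints are allowed. The proof
allocates according to surrogate valuations, an idea of Hartline,
Kleinberg and Malekian~\cite{hkm}.

\begin{theorem}
  \label{thm:auction}
  In an auction, take any rule, incentive compatible or not, that
  chooses a lottery over outcomes as a function of the valuations. Let
  $X_i$ be the expected value of agent $i$ for her bundle, given
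  $V_i$. Then
  \begin{align*}
    \Rev\geq\frac1e\sum_i\geop{X_i}.
  \end{align*}
  For every number of agents, the constant $1/e$ is the best possible.
\end{theorem}
\begin{proof}
  Assume first finite supports. Fix $\varepsilon>0$ and an agent $i$,
  and let $B\subseteq T_i$ be the set on which $X_i>\varepsilon$. Let
  $(Y_a)_{a\geq0}$ be the Markov chain with generator $L$ and initial
  distribution $\mu$, and let $\xi$ be an independent standard
  exponential. By~\eqref{eq:facts}, $Y_\xi$ has distribution $f$. Let
  $\ell_a$ be the time that the chain spends in $B$ before time $a$,
  and let $h_a=\one_B(Y_a)e^{-\ell_a}$. Then $h_a\leq1$ and
  $\int_0^\infty h_a\,da\leq1$. Define
  $\nu(t)=\E{h_\xi\one\{Y_\xi=t\}}\leq f(t)$. By the Markov property,
  \begin{align*}
    (\nu H)(s)
    &=\int_0^\infty\!\!\int_0^\infty e^{-a-b}\,\E{h_a\one\{Y_{a+b}=s\}}\,db\,da\\
    &=\E{\one\{Y_\xi=s\}\int_0^\xi h_a\,da}\leq f(s).
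  \end{align*}
  So we can construct $(V_i,V_i',c_i)$ as in~\eqref{eq:couple} with
  $J(t,s)=\nu(t)H(t,s)$. Do this independently for all agents. Apply
  the rule to $V$, and empty the bundles of the agents with
  $c_i=0$. By Lemma~\ref{lem:dual}, $\Rev$ is at least the expected
  value of $\sum_i\Phi_i(V_i')$ at the resulting outcome. By
  independence and~\eqref{eq:facts}, agent $i$ contributes
  $\sum_t\nu(t)X_i(t)=\E{h_\xi X_i(Y_\xi)}$ to this expectation. Now
  \begin{align*}
    \E{\ell_\xi\one_B(Y_\xi)}
    \leq\E{\int_0^\infty\one_B(Y_a)\one\{\xi>a\}\,da}=\P{Y_\xi\in B}.
  \end{align*}
  Thus $\ell_\xi$ has conditional mean at most one given $Y_\xi\in
  B$. Jensen's inequality, applied conditionally on this event, gives
  \begin{align}
    \label{eq:eps}
    \Rev\geq\frac1e\sum_i\geop{X_i\one\{X_i>\varepsilon\}}.
  \end{align}

  For general valuations, apply~\eqref{eq:eps} to $V^m$ and to the
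  conditional expectation of the rule given $V^m$. The corresponding
  variables $X_i^m$ tend to $X_i$ in $L^1$, by martingale
  convergence. So by Lemma~\ref{lem:limit}, \eqref{eq:eps} holds for
  $V$ whenever $\varepsilon$ is not an atom of any $X_i$. Now let
  $\varepsilon\to0$.

  For tightness, give each agent an object of her own, whose value has
  the equal revenue distribution with $c=1$, truncated at $b$. Then
  $\Rev=n$ by~\cite{myerson}. Under the efficient rule,
  $\geo{X_i}=e^{1-1/b}$, which tends to $e$ as $b\to\infty$.
\end{proof}

\section{Open questions}
The constant $C_n$ is asymptotically optimal, but we do not know the
best constant for any fixed $n\geq2$. For two agents it lies between
$e$ and $2\pi$. For the geometric expectation our bounds differ
asymptotically by a factor of $e^\gamma$, and it is natural to ask
whether $\Rev\geq e^{-n}\,\geop{W}$ holds for every $n$. One may also
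ask whether the factor $2k$ in Theorem~\ref{thm:market} can be
replaced by a constant.

Our proofs bound the revenue of the optimal Bayesian mechanism, and do
not describe it. It would be interesting to know whether, for
multidimensional valuations, similar bounds are achieved by a simple
mechanism, or by one in which truthful reporting is a dominant
strategy.

\end{document}
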